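# Stochastic Optimization with Recursively Truncated Decisions: Convexity Under Mixtures of Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of static thresholds $u_t$ in the recursion $Q_t=\min(u_t,Q_{t-1}+\Xi_t)$, which describes nested booking limits and base-stock policies. When the inputs are dependent over time, dynamic programming no longer identifies the best thresholds. We prove that the problem is nevertheless convex in the expected states if the inputs are conditionally independent, log-concave, and share a random natural parameter. Poisson demand with a random market size is one example. The result covers any horizon, Lipschitz convex costs, and any number of recursions coupled by supermodular costs and positively dependent parameters. For equal mixtures of two i.i.d. sequences on a common finite integer range, the exponential-family form is necessary to exclude nonglobal local minima. For nonnegative inputs with bounded second moments, we obtain a polynomial-time sampling algorithm. We also derive global optimality conditions for any number of fare classes whose demands have this dependence.

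**Keywords:** stochastic optimization • hidden convexity • serial dependence • nested booking limits • base-stock policies

## 1. Introduction

The subject of this paper is the problem

$$\inf_u\ l(u)+F(u),\qquad F(u)=\sum_{t=1}^T E[f_t(Q_t(u),\Theta)],\qquad Q_t(u)=u_t\wedge(Q_{t-1}(u)+\Xi_t). \tag{1}$$

The thresholds $u_1,\dots,u_T\in\mathbb R^n$ are fixed in advance, $Q_0=q_0$ is given, and $\wedge$ is the componentwise minimum. The inputs $\Xi_t$ depend on one another through an unobserved random vector $\Theta$. Each decision is therefore truncated by a random variable that the earlier decisions have shaped. In revenue management, $Q_t$ is the number of seats sold to the first $t$ fare classes. In inventory control, $-Q_t$ is the inventory position under a base-stock policy.

For $T=1$, Chen et al. (2018) found a convex reformulation when the inputs are independent. Chen and Gao (2019) extended it to positively dependent inputs, supermodular costs, and a fee $l$, and asked about other forms of dependence; see also Feng et al. (2019). The use of expected truncated quantities as decision variables is due to Feng and Shanthikumar (2018), and Chen et al. (2025) built algorithms on it. These transformations handle one truncation at a time, with decisions reoptimized in every period of a dynamic model.

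For $T>1$, the classical results assume independence over time. Static thresholds for a single recursion are then optimal among all policies, as in the multiclass seat allocation model of Brumelle and McGill (1993). The global convergence results of Bhandari and Russo (2024) and Chen et al. (2024) for base-stock levels likewise use a policy class that contains an optimal policy.

Under serial dependence this argument is unavailable, because an adaptive policy can learn $\Theta$ and a static one cannot. Brumelle et al. (1990) solved the seat allocation problem for two dependent fare classes. We know of no corresponding global optimality result for more classes. Xie et al. (2024) bounded the number of demand trajectories needed to learn static base-stock levels under arbitrary dependence, and noted that the empirical optimization problem may be intractable.

We show that problem (1) has an exact convex reformulation, for all $n$ and $T$, under the standard models of demand with an unknown level (Theorem 1). Positive dependence alone does not suffice, and both the exponential-family form and log-concavity are necessary in the sense of Theorem 2. Theorem 3 gives an algorithm that needs only samples. Section 3 treats booking limits and base-stock levels. Optimality always refers to static thresholds.

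We index components by $i$ and stages by $t$, and write $\bar{\mathbb R}=\mathbb R\cup\{+\infty\}$. Vector inequalities are componentwise, and monotonicity is meant weakly. A nonnegative function $g$ on $\mathbb Z$ is log-concave if its support is an interval and $g(k)^2\ge g(k-1)g(k+1)$. All proofs are in the appendix.

## 2. Transformation Technique

Across components we keep the notion of dependence used by Chen and Gao (2019).

**Definition 1.** A random vector $\Theta\in\mathbb R^n$ is *positively dependent* if, for each $i$, its conditional law given $\Theta_i=\theta$ is stochastically increasing in $\theta$.

**Assumption 1.**

(A1.a) *$\Theta$ is positively dependent.*

(A1.b) *Given $\Theta$, the $\Xi_{it}$ are independent, and $\Xi_{it}$ has density proportional to $g_{it}(\xi)e^{\Theta_i\xi}$ with $g_{it}$ log-concave. The densities are all on $\mathbb Z$ or all on $\mathbb R$. Inputs $\Xi_{it}\equiv0$ are also allowed.*

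(A1.c) *Each $\Xi_{it}$ is integrable, with mean $\mu_{it}$.*

When $n=1$, (A1.a) places no restriction on the law of $\Theta$. Exponential-family models have been used in Bayesian inventory theory since Scarf (1959). Examples of (A1.b) include:

- Poisson inputs with means $\lambda_{it}M_i$, where $M_i=e^{\Theta_i}$ is a random market size;
- normal inputs with means $a_{it}+\sigma_{it}^2\Theta_i$ and variances $\sigma_{it}^2$;
- binomial inputs with a random success probability;
- gamma inputs with shapes at least one and a random scale.

**Assumption 2.**

(A2.a) *Each $f_t(q,\theta)$ is measurable, convex in $q$, and Lipschitz in $q$ uniformly in $\theta$, and $E|f_t(0,\Theta)|<\infty$.*

(A2.b) *For each unit vector $e_i$ and $h>0$, the difference $f_t(q+he_i,\theta)-f_t(q,\theta)$ is increasing in $(q,\theta)$.*

For a cost that does not involve $\theta$, Assumption 2 says that it is Lipschitz, convex, and supermodular.

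The new decision variables are the expected states $z_{it}(u)=E[Q_{it}(u)]$. Put $z_{i0}=q_{i0}$ and $x_{it}=z_{it}-z_{i,t-1}$, and define the convex set

$$\mathcal Z=\{z:\ x_{it}\le\mu_{it}\text{ for all }i,t,\text{ strictly if }\Xi_{it}\text{ is unbounded above}\}.$$

Call $u$ *regular* if $\Pr(Q_{i,t-1}(u)+\Xi_{it}>u_{it})>0$ for all $i,t$. When the inputs are unbounded above, every $u$ is regular.

**Lemma 1.** *Suppose that (A1.b) and (A1.c) hold.*

(i) *The map $u\mapsto z(u)$ has range $\mathcal Z$. For $z\in\mathcal Z$, all solutions of $z(u)=z$ generate the same states almost surely, and there is a least solution $U(z)$.*

(ii) *A vector $u$ is regular if and only if $z(u)$ is interior to $\mathcal Z$. In that case $U(z(u))=u$.*

(iii) *For all $u$ and $u'$, $E|Q_{it}(u)-Q_{it}(u')|\le\sum_{s\le t}|x_{is}(u)-x_{is}(u')|$.*

One computes $U(z)$ stage by stage, solving one monotone scalar equation for each threshold. Let $J(z)=F(U(z))$. By part (iii), $J$ is Lipschitz.

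**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $l:\mathbb R^{nT}\to\bar{\mathbb R}$ is increasing and convex.*

(i) *The function $J$ and all components $U_{it}$ are convex on $\mathcal Z$.*

(ii) *Problem (1) has the same optimal value as the convex problem*

$$\inf_{z\in\mathcal Z}\ l(U(z))+J(z). \tag{2}$$

*If $z$ solves (2), then $U(z)$ solves (1).*

(iii) *Let $u$ be regular with $l(u)<\infty$. If $(l+F)(v)\ge(l+F)(u)-o(|v-u|)$ as $v\to u$, then $u$ is globally optimal. In particular, regular local minimizers with finite cost are global.*

(iv) *If $\Xi\ge0$ and $q_0\ge0$, parts (ii) and (iii) remain valid when $u\ge0$ is imposed in (1) and $z\ge0$ in (2).*

The function $l$ can represent a two-part fee. It can also represent constraints $Au\le b$ with $A\ge0$.

To see why the theorem holds, follow one extra unit admitted at a stage $t$ whose threshold binds. The unit stays in the system until the next binding stage, where it displaces another unit. Convexity can fail only through outcomes in which threshold $t$ is reached exactly. Such a tie signals a smaller $\Theta_i$ than a typical binding outcome does, and log-concavity makes this a likelihood ratio comparison.

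The cost of the extra unit need not be monotone in $\Theta_i$. We show instead that it crosses its conditional average only once. This follows from an ordering of the marginal costs of successive stages, which in turn follows from the comparison at later stages.

The single-stage setting of Chen and Gao (2019) is a limiting case. Let $Y$ be integrable and positively dependent, and add independent normal noise of variance $\sigma^2$. The result satisfies Assumption 1 with $\Theta=Y/\sigma^2$. The proof of Theorem 1 shows that the convexity property survives $L^1$ limits. Letting $\sigma\to0$ therefore covers $T=1$ and $\Xi_1=Y$, for Lipschitz convex supermodular costs.

### Necessity of the Dependence Structure

Let $n=1$, $q_0=0$, and $l=0$. Take two distinct positive probability mass functions $p_0,p_1$ on $\{0,\dots,m\}$. Let $\Theta$ be uniform on $\{0,1\}$, and let the inputs be i.i.d. with law $p_\Theta$ given $\Theta$.

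Call the pair *benign* if every regular local minimizer of $F$ is global, for every $T$ and all Lipschitz convex costs $f_t:\mathbb R\to\mathbb R$.

**Theorem 2.**

(i) *If $(p_0,p_1)$ is benign, then $p_1(k)=e^{\alpha k+\beta}p_0(k)$ for some constants $\alpha,\beta$.*

(ii) *Let $g$ be positive on $\{0,\dots,m\}$. All pairs from the family $p_\theta(k)\propto g(k)e^{\theta k}$, $\theta\in\mathbb R$, are benign if and only if $g$ is log-concave.*

For example, take $p_0=(1,1,1)/3$ and $p_1=(1,2,3)/6$. Both are log-concave, and their ratio is increasing, so the input sequence is positively dependent in the sense of Definition 1. The ratio is not geometric, so some instance has a regular local minimizer that is not global. No homeomorphic change of variables can make that instance convex.

Theorem 2 does not classify other kinds of dependence, such as autoregressive inputs.

### Solving the Problem from Samples

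Suppose that a simulator returns independent copies of $\Xi$ and, for any $u$, independent unbiased estimates of $F(u)$. For costs that do not involve $\theta$, the realized cost along a sampled trajectory is such an estimate.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\Xi\ge0$, and $q_0\ge0$. Let $K\ge1$ be a known bound on the $q_{i0}$, the $E[\Xi_{it}^2]$, the Lipschitz constants of the $f_t$, and the variance of the cost estimates. There is an algorithm that, with probability at least $2/3$, returns $u\ge0$ with*

$$F(u)\le\inf_{v\ge0}F(v)+\varepsilon.$$

*Its running time and number of simulator calls are polynomial in $n$, $T$, $K$, and $1/\varepsilon$.*

The algorithm needs neither the functions $g_{it}$ nor the law of $\Theta$. It also needs no lower bound on the probability that a threshold binds.

## 3. Applications: Booking Limits and Base-Stock Levels with Dependent Demands

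### Nested Booking Limits

An airline sells $n$ itineraries, with fare classes nested within each itinerary as in Curry (1990). The classes book in the order of their fares $0\le r_{i1}\le\dots\le r_{iT}$, and their demands are $\Xi_{it}\ge0$. Under limits $0\le u_{i1}\le\dots\le u_{iT}$, cumulative sales follow the recursion in (1) with $q_0=0$.

Itinerary $i$ uses $a_{ki}\ge0$ seats on leg $k$. The leg has an authorization level $C_k\in[0,\infty]$ and a Lipschitz convex overbooking cost $\phi_k$. The airline chooses nested limits to solve

$$\sup_u\ \sum_{i,t}r_{it}x_{it}(u)-\sum_kE\Big[\phi_k\Big(\sum_ia_{ki}Q_{iT}(u)\Big)\Big]\quad\text{s.t.}\quad\sum_ia_{ki}u_{iT}\le C_k\ \ \forall k. \tag{3}$$

The *single-leg problem* has $n=1$, no overbooking cost, and the constraint $u_T\le C$. For this problem, let $B_t$ be the event that class $t$ reaches its limit. On $B_t$, let $\tau_t$ be the next class to do so, with $\tau_t=T+1$ if there is none.

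**Theorem 4.** *Suppose that the demands satisfy Assumption 1.*

(i) *Substituting $u=U(z)$, with $z\in\mathcal Z$ and $z\ge0$, and dropping the nesting constraints turns (3) into a concave maximization over a convex set with the same optimal value.*

(ii) *In the single-leg problem with continuously distributed demands, regular nested limits with $u_1>0$ and $u_T=C$ are optimal if and only if*

$$r_t=\sum_{k=t+1}^Tr_k\Pr(\tau_t=k\mid B_t),\qquad t=1,\dots,T-1. \tag{4}$$

(iii) *In the single-leg problem with integer $C$ and Poisson demands with means $\lambda_tM>0$, feasible integer nested limits are optimal if and only if no feasible nested vector $u\pm\mathbf 1_A$, $A\subseteq\{1,\dots,T\}$, earns more.*

For $T=2$, condition (4) reads $r_1=r_2\Pr(\Xi_2\ge C-u_1\mid\Xi_1\ge u_1)$. This is the rule of Brumelle et al. (1990), who needed only a monotone association condition for two classes.

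### Base-Stock Levels

A firm stocks $n$ products, with backlogging, lead time $L$, and demand vectors $D_t$. Under base-stock levels $S_t\in\mathbb R^n$, the inventory positions after ordering are

$$y_t=S_t\vee(y_{t-1}-D_{t-1}),$$

where $\vee$ is the componentwise maximum, $y_0$ is given, and $D_0=0$. The firm pays linear ordering costs and the costs $c_t(y_t-D_t-\dots-D_{t+L})$.

**Theorem 5.** *Suppose that the demands satisfy Assumption 1 and that each $c_t$ is Lipschitz, convex, and supermodular. Then the expected cost is a convex function of the expected inventory positions. A locally optimal $S$ is globally optimal provided that every product is ordered with positive probability in every period.*

The costs may include holding and backlogging charges for each product and a convex increasing charge on the total stock held in a shared warehouse.

## Appendix. Proofs of Lemmas and Theorems

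When one component is fixed, we drop the index $i$ and write

$$W_t=\Xi_1+\dots+\Xi_t,\qquad u_0=q_0,\qquad X_t=u_t-W_t.$$

Unrolling the recursion gives

$$Q_t=W_t+\min_{0\le s\le t}X_s. \tag{A.1}$$

**Proof of Lemma 1.** Fix the thresholds before stage $t$ and put $V=Q_{t-1}+\Xi_t$. The function $v\mapsto E[v\wedge V]$ is continuous and unbounded below. It is strictly increasing up to $\operatorname{ess\,sup}V$ and constant afterward. Its supremum is $z_{t-1}+\mu_t$, which is attained exactly when $V$ is bounded above.

Now $Q_{t-1}$ is bounded above and is conditionally independent of $\Xi_t$, whose support does not vary with $\Theta$. Hence $V$ is bounded above exactly when $\Xi_t$ is. Induction on $t$ proves (i). Part (ii) follows from $\mu_t-x_t=E[(V-u_t)^+]$ and strict monotonicity.

For (iii), let $\Delta_t=Q_t(u)-Q_t(u')$. If $u_t\le u_t'$, then $\Delta_t^+\le\Delta_{t-1}^+$, so

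$$E|\Delta_t|=2E\Delta_t^+-E\Delta_t\le E|\Delta_{t-1}|+|E\Delta_t-E\Delta_{t-1}|.$$

The case $u_t>u_t'$ is symmetric. Summing over the stages proves (iii). ∎

### A.1. A Local Criterion for Convexity

Call a model *finite* if:

- the inputs are independent given $\Theta$;
- the conditional law of $\Xi_{it}$ depends only on $\Theta_i$;
- its support is a fixed finite set of consecutive integers.

The proof of Lemma 1 applies to every finite model. In this subsection the model is finite and $F(u)=E[f(Q_T(u),\Theta)]$, where $f$ satisfies (A2.a) and is continuously differentiable in $q$.

The regular vectors form the open polyhedron $\{u:u_{it}-u_{i,t-1}<\max\Xi_{it}\ \forall i,t\}$. A *wall* is a hyperplane $u_{it}-u_{is}=c$, where $0\le s<t$ and $c$ is a possible value of $W_{it}-W_{is}$. The walls cut the regular set into finitely many open *cells*.

On a cell, (A.1) shows that $Q(u)$ is affine in $u$ for every outcome. Thus $z(u)$ is affine there, with a triangular matrix whose diagonal is positive. It follows that $U$ is continuous and piecewise affine on the interior of $\mathcal Z$. The images of the cells are open, their union is dense in $\mathcal Z$, and $J$ is convex and differentiable on each of them.

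Fix a regular $u$ and a component $i$, and define

$$G(q,\theta)=E[\partial_if(q,Q_{-i,T}(u),\Theta)\mid\Theta_i=\theta],$$

$$B_t=\{X_t\le X_s\ \forall s<t\},\qquad\tau_t=\min\{k>t:X_k\le X_t\}.$$

Here $B_0$ is the sure event, and $\tau_t=T+1$ if no such $k\le T$ exists. Working backward from $t=T$, put

$$\Lambda_t=\begin{cases}\pi_{\tau_t},&\tau_t\le T,\\ G(X_t+W_T,\Theta_i),&\tau_t=T+1,\end{cases}\qquad\pi_t=E[\Lambda_t\mid B_t]. \tag{A.2}$$

The variable $\Lambda_t$ depends only on $\Theta_i$ and the inputs after stage $t$. This is the usual marginal-unit accounting of perturbation analysis (Glasserman and Tayur 1995). Finally, for $s<t$, define the tie event and its weight by

$$H_{st}=B_t\cap\{X_s=X_t\},\qquad w_{st}=E[(\Lambda_t-\pi_t)\mathbf 1_{H_{st}}].$$

**Lemma A.1.** *The function $J$ is convex on $\mathcal Z$ if and only if $w_{st}\le0$ at every regular point that lies on exactly one wall, where $u_{it}-u_{is}=c$ is that wall.*

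**Proof.** Let $\bar u$ be such a point, and compute the quantities above at $\bar u$ for every component. Put $u=\bar u+h$, $h_{j0}=0$, and $\delta_{jk}=Q_{jk}(u)-Q_{jk}(\bar u)$.

Given $\Theta_j$, the inputs of component $j$ are independent of $\Theta$ and all other inputs jointly. Dominated convergence therefore gives

$$F(u)-F(\bar u)=\sum_jE[G_j(Q_{jT}(\bar u),\Theta_j)\,\delta_{jT}]+o(|h|).$$

Consider component $i$. For small $h$, $\delta_k$ is the least $h_r$ among the indices $r$ that attain $\min_{r\le k}X_r$ at $\bar u$. The last such index is the unique $r\le k$ for which $B_r$ occurs and $\tau_r>k$. There is another minimizer exactly when $r=t$ and $H_{st}$ occurs. Hence

$$\delta_k=\sum_{r=1}^k\mathbf 1_{B_r}\mathbf 1_{\{\tau_r>k\}}\eta_r,\qquad\eta_r=h_r-\mathbf 1_{\{r=t\}}\mathbf 1_{H_{st}}(h_t-h_s)^+.$$

The term indexed by $r$ enters at stage $r$ and leaves at stage $\tau_r$, so

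$$G(Q_T(\bar u),\Theta_i)\delta_T-\sum_k\pi_k(\delta_k-\delta_{k-1})=\sum_r\mathbf 1_{B_r}\eta_r(\Lambda_r-\pi_r).$$

By (A.2), the right side has expectation $-w_{st}(h_t-h_s)^+$. For every other component the same calculation gives zero. Since $U$ is locally Lipschitz, near $\bar z=z(\bar u)$ we obtain

$$J(z)-\sum_{j,k}\pi_{jk}x_{jk}=\text{const}-w_{st}\,(u_{it}-u_{is}-c)^++o(|z-\bar z|),\qquad u=U(z). \tag{A.3}$$

Suppose $w_{st}>0$. Take a line through $\bar z$ that enters the image of the cell with $u_{it}-u_{is}>c$. Along it, the left side of (A.3) has a negative right derivative and a nonnegative left derivative at $\bar z$. Thus $J$ is not convex.

Suppose instead that all the weights are nonpositive. The images of the walls lie in finitely many hyperplanes. The images of their pairwise intersections lie in finitely many affine sets of codimension two. A generic segment in the interior of $\mathcal Z$ avoids the latter sets and meets the former at finitely many points.

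Between these points $J$ is convex. At each of them, (A.3) shows that the left derivative is at most the right derivative. So $J$ is convex on generic segments, and by continuity on $\mathcal Z$. ∎

### A.2. The Sign of the Tie Weights

Now suppose that the finite model satisfies (A1.b). Fix a regular $u$ and a component, and let $P_\theta$ denote probability given $\Theta_i=\theta$.

Call an event $A$ *low at $t$* if $A=B_s\cap A'$ for some $s<t$, where $A'$ is determined by $\Xi_{s+1},\dots,\Xi_t$ and implies $W_t-W_s\le u_t-u_s$. The tie event is low at $t$, because

$$H_{st}=B_s\cap\{X_s=X_t\}\cap\{X_t\le X_j\ \ \forall s<j<t\}.$$

**Lemma A.2.** *If $A$ is low at $t$, then $P_\theta(A)/P_\theta(B_t)$ is decreasing in $\theta$.*

**Proof.** For nonnegative finitely supported sequences, write $a\preceq b$ if $a(y')b(y)\le a(y)b(y')$ whenever $y<y'$. We use two facts.

First, $\preceq$ is preserved when both sequences are transformed by a nonnegative kernel whose $2\times2$ minors are nonnegative. This is the Cauchy–Binet formula (Karlin 1968). It applies to convolution with a log-concave sequence and to the kernel $e^{\theta y}$.

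Second, if $a\preceq b$ and $c_1\le c_2$, then $a\mathbf 1_{\{y\ge c_1\}}\preceq b\mathbf 1_{\{y\ge c_2\}}$. Indeed, the left side of the required inequality vanishes unless $y\ge c_2$, and in that case none of the four terms is changed.

By splitting $A'$, we may assume that $W_t-W_s$ equals a constant $c\le u_t-u_s$ on it. For $r\le s$, give a path $(\xi_{r+1},\dots,\xi_t)$ the weight $\prod_{j=r+1}^tg_j(\xi_j)$. Let $a_r(y)$ be the total weight of the paths with sum $y$ that satisfy those conditions defining $A$ which involve only these coordinates. Define $b_r(y)$ in the same way for $B_t$.

The sequence $a_s$ is supported on $\{c\}$, and $b_s$ is supported on $y\ge u_t-u_s$. Hence $a_s\preceq b_s$. For $r<s$,

$$a_r(y)=\mathbf 1_{\{y\ge c+u_s-u_r\}}(a_{r+1}*g_{r+1})(y),\qquad b_r(y)=\mathbf 1_{\{y\ge u_t-u_r\}}(b_{r+1}*g_{r+1})(y).$$

Since $c+u_s\le u_t$, the two facts give $a_0\preceq b_0$. The first fact then shows that

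$$\frac{P_\theta(A)}{P_\theta(B_t)}=\frac{\sum_ya_0(y)e^{\theta y}}{\sum_yb_0(y)e^{\theta y}}$$

is decreasing. ∎

**Lemma A.3.** *If $G$ in (A.2) is bounded and increasing in both arguments, then $E[(\Lambda_t-\pi_t)\mathbf 1_A]\le0$ for every event $A$ that is low at $t$.*

**Proof.** The expectation is linear in $G$ and vanishes for constant $G$. By integrating over level sets, we may assume that $G$ takes only the values 0 and 1. Then every $\pi_t$ lies in $[0,1]$. Put $\pi_{T+1}=1$. We prove the claim together with $\pi_t\le\pi_{t+1}$ by backward induction on $t$.

*Step 1: $\pi_t\le\pi_{t+1}$.* This is clear for $t=T$. For $t<k\le T$, let

$$A_k=\{X_t<X_k\}\cap\{X_k\le X_j\ \ \forall t<j<k\}.$$

The indices $k$ for which $A_k$ occurs are the members of the sequence $t+1,\ \tau_{t+1},\ \tau_{\tau_{t+1}},\dots$ that precede $\tau_t$. We claim that

$$\Lambda_t-\pi_{t+1}\le\sum_{k=t+1}^T\mathbf 1_{A_k}(\Lambda_k-\pi_k). \tag{A.4}$$

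If $\tau_t\le T$, then $\tau_t$ belongs to the same sequence, and the sum telescopes to $\pi_{\tau_t}-\pi_{t+1}$. Otherwise it telescopes to $G(X_k+W_T,\Theta_i)-\pi_{t+1}$, where $k\le T$ is the last member of the sequence. Since $X_k>X_t$ and $G$ is increasing, (A.4) holds in this case too.

Each event $B_t\cap A_k$ is low at $k$. Multiply (A.4) by $\mathbf 1_{B_t}$ and take expectations. The induction hypothesis gives $\pi_t\le\pi_{t+1}$.

*Step 2: single crossing.* Say that outcome $k\le T$ occurs if $\tau_t=k$. Say that outcome $T+1$ occurs if $\tau_t=T+1$ and $G(X_t+W_T,\theta)=1$. Let $p_k(\theta)$ be the probability of outcome $k$ under $P_\theta$, and let $N(\theta)$ be the remaining probability. Then

$$\psi(\theta):=E_\theta[\Lambda_t-\pi_t]=\sum_{k=t+1}^{T+1}(\pi_k-\pi_t)p_k(\theta)-\pi_tN(\theta).$$

The event defining $N$ is decreasing in the inputs and in $\theta$, so $N$ is decreasing.

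On the set where $N>0$, let $h_k(\theta)$ be the conditional probability of outcome $k$ given $\tau_t\ge k$. The conditioning event involves only $\Xi_{t+1},\dots,\Xi_{k-1}$. Given this event, $W_{k-1}-W_t$ has mass function proportional to $d(y)e^{\theta y}$, with $d$ free of $\theta$. It is therefore stochastically increasing in $\theta$.

For $k\le T$, the input $\Xi_k$ is independent of this sum and is also stochastically increasing. Outcome $k$ occurs when their total reaches $u_k-u_t$, so $h_k$ is increasing. For $k=T+1$, $h_k$ is increasing because $G$ is. Consequently,

$$\frac{p_k}{N}=\frac{h_k}{\prod_{j=k}^{T+1}(1-h_j)}$$

is increasing where $N>0$.

By Step 1 and induction, all coefficients $\pi_k-\pi_t$ are nonnegative. Thus $\psi/N$ is increasing where $N>0$, and $\psi\ge0$ elsewhere. It follows that $\{\psi<0\}$ is a lower set.

*Step 3: comparison.* Let $\nu$ be the law of $\Theta_i$ given $B_t$, and let $\rho(\theta)=P_\theta(A)/P_\theta(B_t)$. Past and future inputs are conditionally independent, so

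$$\int\psi\,d\nu=0,\qquad E[(\Lambda_t-\pi_t)\mathbf 1_A]=\Pr(B_t)\int\psi\rho\,d\nu.$$

If $\psi$ is never negative, it vanishes $\nu$-almost everywhere and we are done. Otherwise, let $\rho_0$ be the infimum of $\rho$ on $\{\psi<0\}$. Lemma A.2 and Step 2 give $\psi\cdot(\rho-\rho_0)\le0$ everywhere. Integrating completes the induction. ∎

### A.3. Proof of Theorem 1

*Step 1: convexity of $J$ in finite models.* It suffices to treat one cost $f_t$, taking $t$ as the horizon. Mollification in $q$ preserves Assumption 2 and approximates $f_t$ uniformly, so we may assume that $f_t$ is smooth.

By (A2.b), $\partial_if_t$ is bounded and increasing. The states are increasing in the inputs, and the inputs are stochastically increasing in $\Theta$. Hence

$$E[\partial_if_t(q,Q_{-i,t},\Theta)\mid\Theta=\vartheta]$$

is increasing in $(q,\vartheta)$. By (A1.a), $G$ is increasing in both arguments. Lemma A.3 shows that all tie weights are nonpositive, and Lemma A.1 shows that $J$ is convex.

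*Step 2: convexity of $U$ in finite models.* We claim that

$$\Gamma(z,v)=E[v\wedge(Q_{i,t-1}(U(z))+\Xi_{it})]$$

is jointly concave. This is immediate for $t=1$.

For $t>1$, append a component with zero inputs, a constant parameter, and an arbitrarily large initial state. If all its thresholds equal $y$, then so do its states and their means. Apply Step 1 to the stage-$(t-1)$ cost

$$E_\theta[\max\{y,-q_i-\Xi_{it}\}]=y+E_\theta[(-q_i-y-\Xi_{it})^+].$$

This cost satisfies Assumption 2 and has expectation $-\Gamma(z,-y)$, which proves the claim. Since $U_{it}(z)\le v$ exactly when $\Gamma(z,v)\ge z_{it}$, the epigraph of $U_{it}$ is convex.

*Step 3: general models.* By Lemma 1, part (i) is equivalent to the following property. For all $u,u'$ and $\alpha\in[0,1]$, there is a $v$ with

$$\begin{aligned}z(v)&=\alpha z(u)+(1-\alpha)z(u'),\\ v&\le\alpha u+(1-\alpha)u',\\ F(v)&\le\alpha F(u)+(1-\alpha)F(u').\end{aligned} \tag{A.5}$$

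This property is preserved when $\Xi^N\to\Xi$ in $L^1$. Indeed, the states are Lipschitz in the thresholds and the inputs, so $z^N\to z$ and $F^N\to F$ uniformly. The corresponding vectors $v^N$ are bounded, because $z^N(v^N)\le v^N\le\alpha u+(1-\alpha)u'$. Any limit point satisfies (A.5).

For integer inputs, restrict each $g_{it}$ to $[-N,N]$, with $N$ large. Keep $\Xi_{it}$ when it lies in this interval, and otherwise redraw it from the restricted conditional law. The resulting model is finite and satisfies Assumption 1. Moreover,

$$|\Xi^N_{it}-\Xi_{it}|\le2|\Xi_{it}|\mathbf 1_{\{|\Xi_{it}|>N\}}\to0\quad\text{in }L^1.$$

Thus (A.5) holds on $\mathbb Z$ and, after rescaling, on every lattice $\delta\mathbb Z$.

For a continuous input with conditional density $p_\theta$, take $\delta$ smaller than the length of its support. For $0\le r\le\delta$, let $Y_r$ have mass function on $\mathbb Z$ proportional to $k\mapsto p_\theta(k\delta+r)$. By log-concavity, $Y_r$ decreases with $r$ in the likelihood ratio order. Also, $Y_\delta$ has the law of $Y_0-1$.

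The law of $\lfloor\Xi_{it}/\delta\rfloor$ is a mixture of the laws of the $Y_r$, so it lies stochastically between $Y_0-1$ and $Y_0$. The quantile coupling then gives $|\Xi_{it}-\delta Y_0|\le\delta$ for every $\theta$. The inputs $\delta Y_0$ satisfy Assumption 1 on $\delta\mathbb Z$. Letting $\delta\to0$ proves (i).

*Step 4: the remaining parts.* The function $l\circ U$ is convex because $l$ is increasing and convex. For every $u$, we have $U(z(u))\le u$ and $J(z(u))=F(u)$. This proves (ii).

For (iii), write $\Phi=l+F$, fix any $u'$, and let $v_\alpha=U((1-\alpha)z(u)+\alpha z(u'))$. Convex functions are locally Lipschitz at interior points, so $|v_\alpha-u|=O(\alpha)$. Hence

$$\Phi(u)-o(\alpha)\le\Phi(v_\alpha)\le(1-\alpha)\Phi(u)+\alpha\Phi(u').$$

Letting $\alpha\downarrow0$ gives $\Phi(u)\le\Phi(u')$.

For (iv), $u\ge0$ implies $Q(u)\ge0$, while $z(u)\ge0$ implies $u\ge z(u)\ge0$. The two constraints therefore correspond, and the same arguments apply. ∎

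### A.4. Proof of Theorem 2

*Step 1: a benign pair makes $J$ convex.* Take a smooth Lipschitz convex terminal cost, and let $\tilde z$ lie in the image of a cell. Then $U(\tilde z)$ is a regular local minimizer of $F(u)-\nabla J(\tilde z)\cdot z(u)$. The subtracted term is a sum of linear stage costs, so this minimizer is global. Thus the continuous function $J$ has a supporting affine function at a dense set of points, and it is convex.

*Step 2: a necessary inequality.* Label the two laws so that $P_1(\Xi_1>j)>P_0(\Xi_1>j)$ for some integer $j$. Take $T=2N+1$ and a smooth Lipschitz convex terminal cost $\phi$.

On the face of $\mathcal Z$ where $x_t=\mu_t$ for all $t\notin\{N,2N\}$, only stages $N$ and $2N$ truncate. The restriction of $J$ to this face is the transformed objective of a finite two-stage model. Its inputs $Y_1,Y_2$ are sums of $N$ original inputs each, and its terminal cost is $f(q,\theta)=E_\theta[\phi(q+\Xi_T)]$. By Lemma A.1, $w_{12}\le0$ in this model.

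Let $a,b$ be integers with $0\le a<Nm$ and $b-a\le Nm$. The point $(u_1,u_2)=(b-a-\tfrac12,\ b-\tfrac12)$ is regular and lies only on the wall $u_2-u_1=a$. Its binding and tie events are

$$B(a,b)=\{Y_2\ge a,\ Y_1+Y_2\ge b\},\qquad H(a,b)=\{Y_2=a,\ Y_1\ge b-a\}.$$

Choose $\phi'$ to rise from 0 to 1 on $[u_2+j,u_2+j+1]$. Then $G(u_2,1)>G(u_2,0)$. Writing $R(A)=P_1(A)/P_0(A)$, the inequality $w_{12}\le0$ becomes $R(H(a,b))\le R(B(a,b))$. Since $B(a,b)$ is the disjoint union of $H(a,b)$ and $B(a+1,b)$,

$$R(H(a,b))\le R(B(a,b))\le R(B(a+1,b)). \tag{A.6}$$

*Step 3: part (i).* Let

$$\kappa_\theta(\lambda)=\log\sum_kp_\theta(k)e^{\lambda k},\qquad I_\theta(y)=\sup_\lambda\{\lambda y-\kappa_\theta(\lambda)\}.$$

The method of types gives $P_\theta(Y_1=k)=\exp(-NI_\theta(k/N)+o(N))$, uniformly in $0\le k\le Nm$ (Dembo and Zeitouni 1998, Section 2.1).

Let $\bar\mu$ be the larger of the two means, and take $\bar\mu<y-h<y+h<m$. Put $b=\lfloor2Ny\rfloor$ and $a_\pm=\lfloor N(y\pm h)\rfloor$. For large $N$, repeated use of (A.6) gives

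$$R(H(a_-,b))\le R(B(a_-,b))\le R(B(a_+,b)).$$

Each $I_\theta$ is convex, and it is increasing above $\bar\mu$. Hence the limiting minimizers of $I_\theta(y_1)+I_\theta(y_2)$ over the three events, scaled by $N$, are

$$(y+h,\,y-h),\qquad(y,\,y),\qquad(y-h,\,y+h),$$

respectively. Take logarithms, divide by $N$, and let $N\to\infty$. With $D=I_0-I_1$, we obtain

$$D(y-h)+D(y+h)\le2D(y)\le D(y-h)+D(y+h).$$

Since $D$ is continuous, $D(y)=\alpha y+\beta$ on $(\bar\mu,m)$. For large $\lambda$, the suprema in $\kappa_\theta(\lambda)=\sup_y\{\lambda y-I_\theta(y)\}$ are attained in this interval. Therefore $\kappa_1(\lambda)=\kappa_0(\lambda+\alpha)+\beta$ for all large $\lambda$. Exponentiating and comparing the coefficients of $e^{\lambda k}$ proves (i).

*Step 4: part (ii).* Sufficiency follows from Theorem 1(iii). For necessity, apply (A.6) to every pair $\theta<\theta'$, with $N=1$, $a=m-1$, and $b=m-1+k$, where $1\le k\le m-1$. It shows that $P_\theta(B(m,b))/P_\theta(H(m-1,b))$ is increasing in $\theta$. With $\zeta=e^\theta$, this ratio is a positive multiple of

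$$\frac{g(k-1)+g(k)\zeta+\cdots}{g(k)+g(k+1)\zeta+\cdots}.$$

Its derivative at $\zeta=0$ must be nonnegative, so $g(k)^2\ge g(k-1)g(k+1)$. ∎

### A.5. Proof of Theorem 3

Work in the coordinates $x$. Let $P$ denote a polynomial in $n,T,K$ that may change from line to line. By Lemma 1 and Theorem 1, $J$ extends to a convex $P$-Lipschitz function on $\{x\le\mu\}$. We must minimize it over the polytope $\mathcal X(\mu)=\{x\le\mu:z\ge0\}$, whose diameter is at most $P$.

Fix $\eta\in(0,1)$ and put $\delta=\eta^2$. We will estimate polynomially many expectations to accuracy $O(\delta)$, each from fresh samples. By Chebyshev's inequality, polynomially many samples make all these estimates accurate with probability at least $0.9$.

*Domain.* Estimate $\hat\mu$ with $(\mu-\delta)^+\le\hat\mu\le\mu$. For a feasible $z$, the recursion $z'_{it}=z_{it}\wedge(z'_{i,t-1}+\hat\mu_{it})$, started at $q_{i0}$, produces a point of $\mathcal X(\hat\mu)$ with $\|z'-z\|_\infty\le T\delta$. Restricting to $\mathcal X(\hat\mu)$ therefore costs at most $P\delta$.

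*Evaluation.* Let $x\le\hat\mu$ lie within sup-distance 1 of $\mathcal X(\hat\mu)$. Choose thresholds $\hat u_{it}$ in stage order. For each, search a $\delta$-grid of $[z_{it},z_{it}+P/\delta]$ for the value that makes the estimated mean of $Q_{it}$ closest to $z_{it}$.

The true mean is 1-Lipschitz in this threshold. At the left end of the interval it is at most $z_{it}$. At the right end, the second-moment bound puts it within $\delta$ of $E[Q_{i,t-1}(\hat u)]+\mu_{it}$. The error in the means thus grows by $O(\delta)$ per stage. Lemma 1(iii) gives $|F(\hat u)-J(x)|\le P\delta$, so simulating $F(\hat u)$ evaluates $J(x)$ within $P\delta$. Moreover, $\hat u\ge0$ whenever $z\ge0$.

*Optimization.* Let $J_\eta(x)=E[J(x-\eta V)]$, where $V$ is uniform on the unit cube. This function is convex and lies within $P\eta$ of $J$. Its $j$th partial derivative is

$$\eta^{-1}E\big[J(x-\eta V)|_{V_j=0}-J(x-\eta V)|_{V_j=1}\big].$$

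Approximate evaluations therefore give a vector within $P\eta$ of an unbiased gradient estimate whose norm is at most $P$.

After $M$ projected stochastic gradient steps with a suitable constant step size, the averaged iterate has expected optimality gap at most $P(M^{-1/2}+\eta)$. The first term is the usual bound, namely the diameter times the gradient bound divided by $\sqrt M$ (Nemirovski et al. 2009). The second covers the smoothing error and the gradient error times the diameter.

Choose $M$ and $1/\eta$ polynomially large, apply Markov's inequality, and return the thresholds $\hat u$ associated with the averaged iterate. ∎

### A.6. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** (i) Given $u\ge0$, replace each $u_{it}$ by $\min_{k\ge t}u_{ik}$. Demands are nonnegative, so by (A.1) this leaves $Q_{iT}$ unchanged and weakly lowers the earlier states. The revenue of itinerary $i$ is

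$$r_{iT}Q_{iT}-\sum_{t<T}(r_{i,t+1}-r_{it})Q_{it},$$

which does not decrease. The nesting constraints can therefore be dropped.

The overbooking costs are Lipschitz, convex, and supermodular. The function equal to zero when the authorization constraints hold, and $+\infty$ otherwise, is increasing and convex. Theorem 1(iv) now applies.

(ii) Ties have probability zero. By (A.1) and dominated convergence, the expected revenue is differentiable. Its partial derivatives are $E[\mathbf 1_{B_t}(r_t-r_{\tau_t})]$, where $r_{T+1}=0$, and the derivative in $u_T$ is nonnegative. Thus (4) is exactly the first-order condition on $\{u\ge0:u_T\le C\}$. It is necessary, and Theorem 1(iii) and (iv) make it sufficient.

(iii) Necessity is clear. Suppose that no feasible nested neighbor $u\pm\mathbf 1_A$ earns more. The replacement in part (i) maps each neighbor in $\{v\ge0:v_T\le C\}$ to a nested neighbor. So no neighbor in this larger set earns more.

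Let $v$ belong to this set with $\|v-u\|_\infty<1/2$, and let $\omega$ be uniform on $(0,1)$. The vector $\lceil v-\omega\mathbf 1\rceil$ is a neighbor in the same set. Because demands are integers,

$$Q_t(\lceil v-\omega\mathbf 1\rceil)=\lceil Q_t(v)-\omega\rceil,$$

and the average of the right side over $\omega$ is $Q_t(v)$. The revenue at $v$ is thus an average of the revenues of neighbors, so $u$ is a local maximizer. Poisson demands make $u$ regular, and Theorem 1 shows that it is optimal. ∎

**Proof of Theorem 5.** Put $Q_t=-y_t$, $u_t=-S_t$, and $\Xi_t=D_{t-1}$. The expected ordering costs are affine in $z$. Given $\Theta$, the demands $D_t,\dots,D_{t+L}$ are independent of $Q_t$. The remaining costs therefore have the form (1), with

$$f_t(q,\theta)=E_\theta[c_t(-q-D_t-\dots-D_{t+L})].$$

The function $q\mapsto c_t(-q)$ is convex and supermodular, and the demands are stochastically increasing in $\theta$. Hence Assumption 2 holds. Regularity means that every order is positive with positive probability. Theorem 1 gives both conclusions. ∎
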